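# MONOTONE INCLUSIONS WITH ONE LIPSCHITZ QUASIMONOTONE TERM ON A BOUNDED DOMAIN REDUCE TO CONTINUOUS LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

We study the inclusion $0\in U(x)+G(x)+F(x)$, where $G$ is maximal monotone with bounded domain, $U$ is monotone and Lipschitz, and $F$ is quasimonotone, bounded and Lipschitz. We assume no dual solution, no common solution and nothing about the zeros of $F$. We give a resolvent scheme that reaches any prescribed residual in finitely many steps in every real Hilbert space, and we construct an integer-valued Lyapunov function for it from a short record of past iterates. In $\mathbb R^n$, with operators that can be evaluated in polynomial time and accuracy given in binary, the problem then reduces in polynomial time to the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. So it is not PPAD-hard unless $\mathrm{PPAD}\subset\mathrm{PLS}$. With two quasimonotone terms it is PPAD-hard already in the plane. The scheme does not run in polynomial time, and neither can any method that only evaluates $F$.

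**Keywords:** quasi-variational inclusions, quasimonotone operators, resolvent method, Lyapunov function, continuous local search.

**MSC2020:** 47J22, 47J25, 65K15, 68Q17, 90C60.

## 1. Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Let $U:\mathcal D\to\mathcal H$ be monotone and let $G$ be maximal monotone with domain $\mathrm D(G)\subset\mathcal D$. The quasi-variational inclusion associated with these data is

$$\text{Find } x\in\mathcal D \text{ such that } 0\in U(x)+G(x). \tag{1}$$

For a quasimonotone operator $F$, consider also the variational inequality

$$\text{Find } x\in\mathcal D \text{ such that } \langle F(x),y-x\rangle\ge0,\ \forall y\in\mathcal D. \tag{2}$$

Replacing $F(x)$ by $F(y)$ in (2) gives the dual, or Minty, problem. Its solution set is denoted by $\mathrm{DVI}(F,\mathcal D)$.

Yu, Chen and Zhu [24] alternate a resolvent step for (1) with an extragradient-type step for (2) and obtain weak convergence to a common solution. Among other conditions, they require some solution of (1) to lie in $\mathrm{DVI}(F,\mathcal D)$. As in [20], they also require $F$ to have finitely many zeros outside this set. The second requirement is relaxed, for (2) alone, in [23]. The first is the more serious one, since two unrelated problems seldom share a solution.

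Without it, the natural problem is

$$\text{Find } x\in\mathcal D \text{ such that } 0\in U(x)+G(x)+F(x). \tag{3}$$

Maximality gives $G+N_{\mathcal D}=G$, where $N_{\mathcal D}$ is the normal cone, so every common solution of (1) and (2) solves (3). Problem (3) also contains (1), (2) and mixed variational inequalities as special cases. The difficulty is that the sum in (3) need not be quasimonotone or have a Minty solution. The methods of [2, 6, 9] need a Minty-type or pseudomonotonicity property of the whole operator, so they do not apply.

This raises the question of whether quasimonotonicity is of any computational use once a monotone operator is added. General Lipschitz variational inequalities are PPAD-complete, that is, as hard as Brouwer's fixed point problem [22]. This is so even for quadratic operators on a Euclidean ball [3]. The problems that can be recast as a search for a stationary point of a smooth function form the subclass CLS [7, 10]. Recasting variational inequalities in this way is a classical aim, but the usual merit functions need conditions such as a positive definite Jacobian to exclude spurious stationary points [14]. To our knowledge, no published result places (3) in a class below PPAD.

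We prove that it reduces to CLS. Suppose that $\mathcal D$ is bounded, that $U$ and $F$ are Lipschitz, and that $F$ is bounded.

- A resolvent scheme with a self-adaptive weight solves (3) to any accuracy in any Hilbert space. It has a Lyapunov function computed from a short record of its iterates (Theorem 3.1).
- In $\mathbb R^n$, with operators that can be evaluated in polynomial time, approximating a solution of (3) reduces to CLS. It therefore reduces to finding a KK​T point of one quadratic function on a box (Theorem 3.2).
- A second quasimonotone term makes the problem PPAD-hard. Even with one term, the number of evaluations of $F$ cannot be polynomial in the number of digits requested (Theorem 3.3).

The scheme follows approximate solutions of $0\in U+G+\lambda F$, in the manner of predictor-corrector continuation [1]. Its weight is chosen by a minimum-norm rule like that of multiobjective descent [13]. Path-following problems are usually placed in CLS by exhibiting a quantity that increases along the path [12]. Here we only obtain a pairwise relation between iterates, and this relation can have cycles (Example 3.1).

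The main new step, Proposition 3.4, turns that relation into an increasing integer that can be checked from polynomially many stored points. It runs two online linear learners against each other. The ellipsoid learner is due to Maass and Turán [21], and the link between long orders and deep binary trees goes back to Shelah and Hodges [17]. We need an incremental version of this link with a small certificate, and we prove it directly.

## 2. Preliminaries

An operator $F$ is *quasimonotone* if

$$\langle F(x),y-x\rangle>0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0. \tag{4}$$

Multiplication by a nonnegative function preserves (4). If $F$ is continuous and quasimonotone on $\mathcal H$, then

$$F(x)\ne0,\ \ \langle F(x),y-x\rangle=0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0. \tag{5}$$

To see this, apply (4) to $y+sF(x)$ and let $s\downarrow0$.

For a maximal monotone $G$ and $\alpha>0$, put $\mathrm{Res}^G_\alpha=(I+\alpha G)^{-1}$. We use the following facts from [4].

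(c1): $\mathrm{Res}^G_\alpha$ is nonexpansive from $\mathcal H$ to $\mathrm D(G)$.

(c2): $(I-\mathrm{Res}^G_\alpha)/\alpha$ is monotone and $1/\alpha$-Lipschitz. Its value at $x$ belongs to $G(\mathrm{Res}^G_\alpha x)$.

(c3): A monotone operator $B$ is maximal if $I+\alpha B$ is onto.

(c4): A strongly monotone Lipschitz operator on $\mathcal H$ has a zero.

An instance of *polynomial local search* consists of a set of states encoded by strings of polynomial length, an initial state, a successor map $\mathrm{Succ}$ and an integer-valued function $V$. Both maps are computable in polynomial time. A solution is **any** state $s$ with $V(\mathrm{Succ}(s))\le V(s)$. This defines the class PLS [19].

We say that a problem *reduces to* a class if, in polynomial time, we can build an instance of a problem in that class and turn each of its solutions into a solution of the original problem. Our hypotheses on the operators are treated as a promise: correctness is required only for inputs that satisfy them.

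**Lemma 2.1.** *(i) ([5, 8, 22]) Let $f$ be a Lipschitz self-map of a cube that can be evaluated in polynomial time, with the Lipschitz constant and $\varepsilon$ given in binary. Finding $x$ with $\|x-f(x)\|\le\varepsilon$ reduces to PPAD. This problem is PPAD-hard already on $[0,1]^2$.*

*(ii) ([7, 10, 11]) A problem that reduces both to PPAD and to PLS reduces to CLS. It then reduces to computing a KKT point of a quadratic function on a box.*

In (i), evaluation to any requested precision suffices, because $f$ may be replaced by a piecewise linear interpolant on a fine grid.

A *learner* assigns to each finite list $(a_1,\dots,a_k)$ of vectors in the unit ball a guess $c(a_1,\dots,a_k)$ in the unit ball. The empty list is allowed.

**Lemma 2.2.** *Let $0<\delta\le1/4$. In every real Hilbert space there is a learner such that, for $T=\lfloor\delta^{-2}\rfloor+1$, no list and no $w$ with $\|w\|\le3/4$ satisfy*

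$$\langle a_i,\ w-c(a_1,\dots,a_{i-1})\rangle\ge\delta,\qquad i=1,\dots,T. \tag{6}$$

*For rational lists in $\mathbb R^d$, there is such a learner with $T=O(d^2\log(d/\delta))$. It runs in polynomial time, and its guesses have encoding length polynomial in $d$ and $\log(1/\delta)$.*

*Proof.* The first learner is the perceptron. Let $c_0=0$, and let $c_i$ be the projection of $c_{i-1}+\delta a_i$ onto the unit ball. Under (6) we have $\|c_i-w\|^2\le\|c_{i-1}-w\|^2-\delta^2$, which cannot hold $T$ times.

For the second learner, start the central-cut ellipsoid method with rounding [15, Theorem 3.2.1] from the unit ball. After $O(d^2\log(d/\delta))$ cuts, it produces an ellipsoid of volume at most $(\delta/d)^d$ that contains every point of the unit ball satisfying all the cuts. Let $T$ be this number of cuts.

If a center $c$ lies outside the unit ball, use the cut $\langle c,y-c\rangle\le0$. Otherwise announce $c$ as the guess, read the next $a_i$, and use the cut $\langle a_i,y-c\rangle\ge0$. Once the method has ended, or has read a zero vector, always guess $0$.

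Under (6), the ball of radius $\delta$ about $w$ lies in the unit ball and satisfies every cut. Its volume exceeds $(\delta/d)^d$, a contradiction. □

## 3. Main results

Let $L,R\ge1$. We make the following assumptions.

(a1): $G$ is maximal monotone, $\mathrm D(G)\subset\mathcal D$, and $\mathcal D$ lies in the ball of radius $R$ about $0$.

(a2): $U:\mathcal D\to\mathcal H$ is monotone and $L$-Lipschitz.

(a3): $F:\mathcal H\to\mathcal H$ is quasimonotone and $L$-Lipschitz, and $\|F\|\le LR$.

For $0<\varepsilon\le1$, a point $y\in\mathrm D(G)$ is an *$\varepsilon$-solution* of (3) if

$$\mathrm{dist}\big(0,\ U(y)+G(y)+F(y)\big)\le\varepsilon.$$

Our task is to find a point within distance $\varepsilon$ of an $\varepsilon$-solution. Divide the variable by $R$, and divide the operators and $\varepsilon$ by $LR$. This lets us **assume $L=R=1$** in the constructions and proofs through Theorem 3.2.

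Put

$$\omega=\varepsilon/100,\qquad\gamma=\omega^{14},\qquad\delta=\gamma/128.$$

For each $x$, the map $y\mapsto\mathrm{Res}^G_\omega(x-\omega U(y))$ is an $\omega$-contraction of $\mathcal D$. By (c3), $U+G$ is maximal monotone, and the fixed point of this contraction is $J(x):=\mathrm{Res}^{U+G}_\omega(x)$. Define

$$A(x)=\omega x+\frac{x-J(x)}{\omega},\qquad\rho(x)=\min_{0\le\lambda\le1}\|A(x)+\lambda F(x)\|.$$

By (c2), $A$ is $\omega$-strongly monotone. Each $A+\lambda F$ with $\lambda\in[0,1]$ is $2/\omega$-Lipschitz, and hence so is $\rho$. We call $x$ *admissible* if $\rho(x)\le\omega^6$.

**Algorithm 3.1.** *Choose $x_0$ with $\|A(x_0)\|\le\omega^6/2$. Let $k=0$.*

*Step 1. If $\|A(x_k)+F(x_k)\|<4\omega$, stop. Stopping is also permitted when this norm is at most $5\omega$.*

*Step 2. Let $\lambda_k$ attain the minimum that defines $\rho(x_k)$. Compute*

$$x_{k+1}=x_k-\omega^4\big(A(x_k)+\lambda_kF(x_k)\big)-\omega^{13}\frac{F(x_k)}{\|F(x_k)\|}+\xi_k, \tag{7}$$

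*where $\xi_k$ is an arbitrary error with $\|\xi_k\|\le\omega^{15}$. Increase $k$ by one and go to Step 1.*

**Proposition 3.1.** *If $\rho(x)\le5\omega$, then $\|x\|\le2$. If $\|A(x)+F(x)\|\le5\omega$, then $J(x)$ is an $\varepsilon$-solution and $\|x-J(x)\|\le\varepsilon$.*

*Proof.* Let $y=J(x)$ and $g=(x-y)/\omega$, so that $g\in(U+G)(y)$. Since $\|y\|\le1$, we have $\|x\|\le1+\omega\|g\|$. From $\rho(x)\le5\omega$ we get $\|g\|\le1+5\omega+\omega\|x\|$. Together these give $\|g\|\le2$, and hence $\|x\|\le2$ and $\|x-y\|\le2\omega$. Under the second hypothesis,

$$\|g+F(y)\|\le5\omega+\omega\|x\|+\|x-y\|\le9\omega.\qquad\square$$

In the next two propositions, $x$ is **any** admissible point with $\|A(x)+F(x)\|\ge4\omega$, whether or not the algorithm visits it. We write $x^+$ for the result of applying (7) to $x$.

**Proposition 3.2.** *We have $\|F(x)\|\ge3\omega$, so $x^+$ is well defined. Moreover,*

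$$\rho(x^+)\le\omega^6-\omega^{12},\qquad\|x^+-x\|\le2\omega^{10},\qquad\langle F(x),x-x^+\rangle\ge2\gamma. \tag{8}$$

*Proof.* Let $\lambda$ be the minimizing weight and $e=A(x)+\lambda F(x)$. Then

$$(1-\lambda)\|F(x)\|\ge4\omega-\omega^6\ge3\omega.$$

Thus $\|F(x)\|\ge3\omega$ and $\lambda<1$. By minimality,

$$\langle e,F(x)\rangle\ge0,\quad\text{with equality if }\lambda>0. \tag{9}$$

Put $y=x-\omega^4e$. From (9) and (5),

$$\lambda\langle F(y)-F(x),y-x\rangle\ge0.$$

Hence $w=(A+\lambda F)(y)-(A+\lambda F)(x)$ satisfies $\langle w,y-x\rangle\ge\omega\|y-x\|^2$, that is, $\langle w,e\rangle\le-\omega^5\|e\|^2$. Also $\|w\|\le2\omega^3\|e\|$. It follows that

$$\rho(y)^2\le\|e+w\|^2\le(1-2\omega^5+4\omega^6)\|e\|^2\le(1-\omega^5)\omega^{12}.$$

Since $\|x^+-y\|\le2\omega^{13}$ and $\omega\le1/100$,

$$\rho(x^+)\le\omega^6-\tfrac12\omega^{11}+4\omega^{12}\le\omega^6-\omega^{12}.$$

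Next, $\|x^+-x\|\le\omega^{10}+2\omega^{13}\le2\omega^{10}$. Finally, (7) and (9) give

$$\langle F(x),x-x^+\rangle\ge(\omega^{13}-\omega^{15})\|F(x)\|\ge2\omega^{14}.\qquad\square$$

We compare points by means of

$$\beta(m,x)=\langle F(x),m-x\rangle,$$

and we write $m\prec x$ when $\beta(m,x)\ge\gamma$. In this notation, (4) reads

$$\beta(m,x)>0\ \Longrightarrow\ \beta(x,m)\le0. \tag{10}$$

**Proposition 3.3.** *Let $m$ be admissible. If $m=x$ or $\beta(m,x)>0$, then $m\prec x^+$.*

*Proof.* Put $d=\|m-x^+\|$.

Case (a): $d\le\omega^4/2$. By (8),

$$\begin{aligned}\beta(m,x^+)&=\beta(m,x)+\langle F(x),x-x^+\rangle+\langle F(x^+)-F(x),m-x^+\rangle\\&\ge2\gamma-2\omega^{10}d\ \ge\ \gamma.\end{aligned}$$

Case (b): $d>\omega^4/2$. By (10), $\beta(x,m)\le0$. Therefore

$$\beta(x^+,m)\le\|F(m)\|\,\|x^+-x\|\le2\omega^{10}\le4\omega^6d.$$

Both $m$ and $x^+$ are admissible. Let $\lambda_m$ and $\lambda^+$ be their minimizing weights. Strong monotonicity gives

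$$\begin{aligned}\omega d^2&\le\langle A(m)-A(x^+),m-x^+\rangle\\&\le2\omega^6d+\lambda_m\beta(x^+,m)+\lambda^+\beta(m,x^+)\\&\le6\omega^6d+\lambda^+\beta(m,x^+).\end{aligned}$$

Thus $\lambda^+\beta(m,x^+)\ge d(\omega d-6\omega^6)\ge\omega^9/8\ge\gamma$. Since $0\le\lambda^+\le1$, we conclude that $\beta(m,x^+)\ge\gamma$. □

By induction, the iterates satisfy $x_i\prec x_j$ whenever $i<j$. However, the sign of $\beta$ is not in general a comparison of the values of some function.

**Example 3.1.** In $\mathbb R^2$, let $U$ be the rotation through $\pi/2$ and let $G$ be the normal cone of the disc of radius $2$. Let $z_i$ be the unit vector at angle $2\pi i/3$, with indices modulo $3$. Put

$$F(x)=-\sum_{i=1}^3\chi_i(x)U(z_i),$$

where $\chi_i\ge0$ is Lipschitz, is supported near $z_i$, and has $\chi_i(z_i)=2$. Then $U(z_i)+\frac12F(z_i)=0$ and

$$\beta(z_i,z_{i+1})=\sqrt3=-\beta(z_{i+1},z_i)\quad\text{for every }i.$$

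These signs are strict, and $F$ has a constant direction on each support. So $F$ is quasimonotone when the supports are small, yet the three points form a cycle.

Counting iterations does not give a reduction to PLS either. Local search must behave correctly from every state, including one whose counter is already maximal for no good reason. We need a counter whose value comes with a short certificate that it can still be increased.

For $\|x\|\le2$, define vectors of $\mathcal H\times\mathbb R$ by

$$p(x)=\tfrac14(x,1),\qquad q(x)=\tfrac14\big(-F(x),\ \langle F(x),x\rangle+\gamma/2\big)+\zeta(x).$$

Here $\zeta(x)$ is a fixed rounding error of norm at most $\gamma/64$, possibly zero. Both vectors have norm at most $3/4$. Apart from the error, $\langle p(m),q(x)\rangle$ equals $(\gamma/2-\beta(m,x))/16$. Hence, by (10),

$$m\prec x\ \Longrightarrow\ \langle p(m),q(x)\rangle\le-2\delta\ \text{ and }\ \langle p(x),q(m)\rangle\ge2\delta. \tag{11}$$

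Fix a learner on $\mathcal H\times\mathbb R$ from Lemma 2.2, and let $K=2T$. A *record* $W$ is an array of $K$ positions. Each position is blank or holds a point of norm at most $2$. The *value* of the record is

$$V(W)=\sum_{j\text{ occupied}}2^{K-j}.$$

We read a record from left to right with two copies of the learner, both starting from empty lists. The first tries to guess $p(x)$ and the second $q(x)$. Let $c$ and $h$ be their guesses on arrival at a position. They determine a test for that position, and one vector is then appended to one of the two lists:

| Case | $x$ passes the test if | Position is blank | Position holds $m$ |
|---|---|---|---|
| $\langle c,h\rangle\ge0$ | $\langle p(x),h\rangle\le-\delta$ | append $-h$ to the first list | append $-p(m)$ to the second list |
| $\langle c,h\rangle<0$ | $\langle c,q(x)\rangle\ge\delta$ | append $c$ to the second list | append $q(m)$ to the first list |

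The test at a position depends only on the entries to its left. A record is *proper* if every stored point fails the test at its own position. In particular, the blank record is proper.

**Proposition 3.4.** *Let $W$ be proper and $\|x\|\le2$. Suppose that $m\prec x$ for every $m$ stored in $W$. Then $x$ fails the test at some blank position. Let $W\oplus x$ be obtained by storing $x$ at the first such position and erasing all entries to its right. Then $W\oplus x$ is proper and*

$$V(W\oplus x)>V(W).$$

*Proof.* Suppose that $x$ passes the test at every blank position. We check that every appended vector satisfies (6), with $w=p(x)$ for the first list and $w=q(x)$ for the second.

Let $\langle c,h\rangle\ge0$. If the position is blank, then

$$\langle-h,p(x)-c\rangle=-\langle p(x),h\rangle+\langle c,h\rangle\ge\delta.$$

If it holds $m$, then $\langle p(m),h\rangle>-\delta$ because $W$ is proper. By (11),

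$$\langle-p(m),q(x)-h\rangle>2\delta-\delta=\delta.$$

Now let $\langle c,h\rangle<0$. If the position is blank, then

$$\langle c,q(x)-h\rangle=\langle c,q(x)\rangle-\langle c,h\rangle\ge\delta.$$

If it holds $m$, then $\langle c,q(m)\rangle<\delta$. By (11),

$$\langle q(m),p(x)-c\rangle>2\delta-\delta=\delta.$$

After $2T$ positions, one of the lists has length at least $T$. This contradicts Lemma 2.2.

Let $j$ be the first blank position where $x$ fails. The tests at positions $1,\dots,j$ are the same for $W$ and $W\oplus x$, so $W\oplus x$ is proper. The value gains $2^{K-j}$ and loses at most $2^{K-j}-1$. □

**Theorem 3.1.** *Assume (a1)–(a3). Let $W_0$ be the blank record and $W_{k+1}=W_k\oplus x_{k+1}$. These records are well defined along Algorithm 3.1, and $V(W_k)$ is strictly increasing. The algorithm stops after fewer than $2^K$ steps, at a point within distance $\varepsilon$ of an $\varepsilon$-solution of (3). The length $K$ can be taken polynomial in $LR/\varepsilon$, independently of $\mathcal H$.*

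*Proof.* A starting point exists by (c4). By Proposition 3.2, all iterates are admissible. By Proposition 3.3, $x_i\prec x_{k+1}$ for all $i\le k$. So Proposition 3.4 applies at every step. Since $V$ takes values in $\{0,\dots,2^K-1\}$, the algorithm stops, and Proposition 3.1 applies to its last iterate. The bound on $K$ comes from the first learner in Lemma 2.2. □

We now take $\mathcal H=\mathbb R^n$. The input consists of $n$ in unary, rational $L,R,\varepsilon$ in binary, and programs for

$$\mathrm{Res}^G_\alpha(z),\qquad U(proj_{\mathcal D}(z)),\qquad F(z),$$

where $proj_{\mathcal D}$ is the metric projection. For rational $z$ and $\alpha>0$, the programs return these vectors to accuracy $2^{-b}$. Their running time is bounded by a fixed polynomial in $b$, the input length and the length of their arguments.

**Theorem 3.2.** *Assume (a1)–(a3), with the input given as above. The problem of computing a rational point within distance $\varepsilon$ of an $\varepsilon$-solution of (3) reduces in polynomial time to CLS. In particular, it reduces to computing a KKT point of a quadratic function on a box, and it is not PPAD-hard unless $\mathrm{PPAD}\subset\mathrm{PLS}$.*

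*Proof.* The contraction that defines $J$ converges geometrically. So $J$, $A$, $\rho$ and $\beta$ can be approximated in polynomial time. At the points covered by Proposition 3.2, we have $\|F(x)\|\ge3\omega$ and

$$\lambda=\max\{0,\,-\langle A(x),F(x)\rangle/\|F(x)\|^2\}.$$

Hence (7) can also be evaluated in polynomial time. Fix a dyadic grid with mesh between $\omega^{15}/(4n)$ and $\omega^{15}/(2n)$. The error allowed in (7) lets us take $x^+$ on this grid.

Choose $\zeta$ so that $q(x)$ is rational and computable in polynomial time, and use the second learner of Lemma 2.2. Then $K=O(n^2\log(n/\omega))$. A record of grid points has polynomial length and can be read in polynomial time.

*The starting point.* Let $x^\circ$ be the zero of $A$. By Proposition 3.1, $\|x^\circ\|\le2$. Run the second learner in $\mathbb R^n$. Given a guess $c$, evaluate $A$ at $z=4c$ accurately enough to certify either $\|A(z)\|\le2\omega^7$ or $\|A(z)\|\ge\omega^7$. In the first case, round $z$ to the grid to obtain a point $x_0$ with $\|A(x_0)\|\le\omega^6/2$. In the second case,

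$$\Big\langle-\frac{A(z)}{\|A(z)\|},\ \frac{x^\circ}{4}-c\Big\rangle\ge\frac{\omega\|z-x^\circ\|^2}{4\|A(z)\|}\ge\frac{\omega^3\|A(z)\|}{16}\ge3\delta.$$

Append a rational vector of norm at most $1$ that lies within $\delta$ of $-A(z)/\|A(z)\|$. It satisfies (6) with $w=x^\circ/4$. By Lemma 2.2, $x_0$ is found in polynomial time.

*Reduction to PLS.* Approximate evaluation gives deterministic polynomial-time tests with the following properties.

(t1): The admissibility test accepts $x$ if $\rho(x)\le\omega^6-\omega^{12}$, and rejects it if $\rho(x)>\omega^6$.

(t2): The order test accepts $(m,x)$ if $\beta(m,x)\ge\gamma$, and rejects it if $\beta(m,x)\le0$.

(t3): The stopping test accepts $x$ if $\|A(x)+F(x)\|<4\omega$, and rejects it if this norm exceeds $5\omega$.

A state is a pair $(x,W)$, where $x$ and all points stored in $W$ are grid points of norm at most $2$. Call the state *valid* if:

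- $W$ is proper;
- (t1) accepts $x$ and every stored point;
- (t2) accepts $(m,x)$ for every stored $m\ne x$.

Validity can be decided in polynomial time. The initial state, consisting of $x_0$ and the blank record, is valid.

An invalid state has value $-1$, and its successor is the initial state. A valid state has value $V(W)$. It is its own successor if (t3) accepts $x$, and otherwise its successor is $(x^+,W\oplus x^+)$. On inputs that violate the promise these operations may fail, and we then leave the state unchanged.

Consider a valid state for which (t3) rejects $x$. Then $x$ is admissible and $\|A(x)+F(x)\|\ge4\omega$. By Propositions 3.2 and 3.1, (t1) accepts $x^+$ and $\|x^+\|\le2$. Every stored $m$ is admissible and satisfies $m=x$ or $\beta(m,x)>0$. So $m\prec x^+$ by Proposition 3.3. Proposition 3.4 now shows that the successor is valid and has a strictly larger value.

Thus every solution of this local search instance is a valid state whose point $x$ is accepted by (t3). By Proposition 3.1, this $x$ is a correct output.

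*Reduction to PPAD.* The map $f(x)=J(x-\omega F(x))$ is $2$-Lipschitz and sends $[-1,1]^n$ into itself. Suppose that $y=f(x)$ and $\|x-y\|\le\omega^2$. Then

$$\frac{x-y}{\omega}+F(y)-F(x)\in U(y)+G(y)+F(y),$$

and the left side has norm at most $2\omega$. So $x$ is a correct output, and Lemma 2.1(i) gives the reduction.

Lemma 2.1(ii) completes the proof. □

**Remark 3.1.** It is enough for (a3) to hold on $\mathcal D$, provided that $proj_{\mathcal D}$ can be evaluated in polynomial time and $\mathcal D$ contains a ball of known radius $\kappa$ about $0$. In the normalized setting, put

$$\tilde F(x)=\Big(1-\frac{\mathrm{dist}(x,\mathcal D)}{\kappa\omega}\Big)_+F\big((1-\omega)x\big).$$

Wherever the first factor is positive, $(1-\omega)x\in\mathcal D$. The operator $\tilde F$ is quasimonotone and $(1+1/(\kappa\omega))$-Lipschitz on $\mathcal H$, and it differs from $F$ on $\mathcal D$ by at most $\omega$. The Lipschitz constant enters Theorem 3.2 only through its logarithm, so the theorem can be applied to $\tilde F$ with accuracy $\varepsilon/2$.

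Our last theorem gives two limits on improving Theorem 3.2. Part (ii) is an instance of the hidden-path technique of [16, 18].

**Theorem 3.3.** *(i) If $F$ in (3) is replaced by a sum of two operators satisfying (a3), the problem in Theorem 3.2 is PPAD-hard for $n=2$.*

*(ii) For $n=2$, there are arbitrarily large values of $LR/\varepsilon$ with the following property. Any randomized method that accesses $F$ only by evaluation, and finds an $\varepsilon$-solution with probability greater than $1/2$ under (a1)–(a3), needs $\Omega((LR/\varepsilon)^{1/4})$ evaluations in the worst case. The same holds if the output need only lie within distance $\varepsilon$ of an $\varepsilon$-solution.*

*Proof.* (i) Let $f$ be a Lipschitz self-map of $\mathcal D=[0,1]^2$ and put $v(x)=x-f(x)$. Take $G=N_{\mathcal D}$, $U\equiv(-2,-2)$ and

$$F_i(x)=\big(2+v_i(proj_{\mathcal D}(x))\big)e_i,\qquad i=1,2.$$

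Each $F_i$ is a positive multiple of a fixed vector, so it is quasimonotone. On $\mathcal D$ we have $U+F_1+F_2=v$. If $\nu\in N_{\mathcal D}(x)$, then $\langle\nu,v(x)\rangle\ge0$, and so $\|v(x)\|\le\|v(x)+\nu\|$. Approximate solutions are therefore approximate fixed points of $f$, and Lemma 2.1(i) applies.

(ii) Let $N\ge4$ be even, and put $S=8N+1$, $\mu=1/(10S^2)$ and $\varepsilon=\mu/10$. Take

$$\mathcal D=[-S,S]\times[0,N+1],\qquad G=N_{\mathcal D},\qquad U(s,t)=(\mu s,1).$$

Choose $c(1),\dots,c(N)$ independently and uniformly in $[0,S-1]$, and put $c(0)=0$. Interpolate linearly, and extend $c$ by constants outside $[0,N]$. Let $\psi(t)=\min\{1,(N+1-t)_+\}$ and define

$$\phi(s,t)=2\psi(t)\big(1-|s-c(t)|\big)_+,\qquad F(s,t)=\phi(s,t)\Big(\frac{s-c(t)}{S},\,-1\Big).$$

We may take $L,R=\Theta(N)$, so that $LR/\varepsilon=\Theta(N^4)$.

Suppose that $(s,t)$ and $(s',t')$ violate (4). Then $\phi>0$ at both points, and

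$$(s-c(t))(s'-s)>S(t'-t)>(s'-c(t'))(s'-s).$$

Hence $|c(t')-c(t)|\le S|t'-t|\le|s'-s|$. But comparing the two outer terms gives $(s'-s)^2<(c(t')-c(t))(s'-s)$, a contradiction. So $F$ is quasimonotone.

Next we locate the $\varepsilon$-solutions $(s,t)$.

- If $t=0$, the second component of (3) forces $\phi\le1+\varepsilon$, so $|s|\ge0.4$. All terms of the first component have the sign of $s$. Its modulus is then at least $0.4\mu>\varepsilon$.
- If $0<t<N$, the second component forces $|\phi-1|\le\varepsilon$. Then $0.4\le|s-c(t)|\le0.6$ and $|s|<S$. The first component has modulus at least $0.36/S-\mu S>\varepsilon$.
- If $t\ge N$, the second component forces $\phi\ge1-\varepsilon$, so $|s-c(N)|\le0.6$.

Only the last case can occur. So the first coordinate of a correct output lies within distance $1$ of $c(N)$.

Consider a method that makes $Q\le N/2-1$ evaluations. In a modified run, answer its $k$th query $(s,t)$ correctly if $t\le2k$, and by $0$ otherwise. In this run, the $k$th query depends only on $c(1),\dots,c(2k-2)$ and on the method's own randomness.

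If $t>2k$, then $c(t)$ is a convex combination of at most two values that are independent of these data. Its conditional density is at most $2/(S-1)$. The modified answer is therefore wrong with probability at most $4/(S-1)$. The output of the modified run is independent of $c(N)$, so it is correct with probability at most $2/(S-1)$.

The true run agrees with the modified run unless some answer is wrong. It thus succeeds with probability at most $(4Q+2)/(8N)\le1/4$. □

## 4. Concluding remarks

The inclusion (3) is solved by every common solution of (1) and (2), and it remains meaningful when there is none. On a bounded domain and with Lipschitz data, one quasimonotone term preserves a hidden descent structure. In finite dimensions this places the problem in CLS, while a second such term makes it as hard as Brouwer's problem.

We have not proved that (3) is CLS-complete, and it may belong to a smaller class. The exponents of $\omega$ were chosen to keep the proofs short, and Algorithm 3.1 is not proposed as a fast numerical method. The hard operators in Theorem 3.3(ii) vanish on open sets. We do not know whether (3) can be solved in time polynomial in $n$ and $\log(LR/\varepsilon)$ when $F$ has only finitely many zeros outside $\mathrm{DVI}(F,\mathcal D)$, as assumed in [24].

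## REFERENCES

[1] *E. L. Allgower and K. Georg*, Numerical Continuation Methods: An Introduction. Springer, Berlin, 1990.

[2] *I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang*, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[3] *I. Anagnostides, I. Panageas and J. Yan*, On the role of geometry in solving variational inequalities, arXiv:2611.04151.

[4] *H. H. Bauschke and P. L. Combettes*, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Springer, Cham, 2017.

[5] *X. Chen and X. Deng*, On the complexity of 2D discrete fixed point problem, Theoret. Comput. Sci., **410**(2009), 4448-4456.

[6] *F. Chorobura, I. Necoara and J.-C. Pesquet*, An adaptive forward-backward-forward splitting algorithm for solving pseudo-monotone inclusions, arXiv:2503.01070.

[7] *C. Daskalakis and C. H. Papadimitriou*, Continuous local search, Proc. SODA 2011, 790-804.

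[8] *K. Etessami and M. Yannakakis*, On the complexity of Nash equilibria and other fixed points, SIAM J. Comput., **39**(2010), 2531-2597.

[9] *B. Evens, P. Pas, P. Latafat and P. Patrinos*, Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity, Math. Program., **214**(2025).

[10] *J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani*, The complexity of gradient descent: CLS = PPAD ∩ PLS, J. ACM, **70**(2023), Article Number 7.

[11] *J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani*, The complexity of computing KKT solutions of quadratic programs, Proc. STOC 2024.

[12] *J. Fearnley, S. Gordon, R. Mehta and R. Savani*, Unique end of potential line, J. Comput. System Sci., **114**(2020), 1-35.

[13] *J. Fliege and B. F. Svaiter*, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res., **51**(2000), 479-494.

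[14] *M. Fukushima*, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program., **53**(1992), 99-110.

[15] *M. Grötschel, L. Lovász and A. Schrijver*, Geometric Algorithms and Combinatorial Optimization. Springer, Berlin, 1988.

[16] *M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis*, Exponential lower bounds for finding Brouwer fixed points, J. Complexity, **5**(1989), 379-416.

[17] *W. Hodges*, Encoding orders and trees in binary relations, Mathematika, **28**(1981), 67-71.

[18] *P. Hubáček and E. Yogev*, Hardness of continuous local search: query complexity and cryptographic lower bounds, SIAM J. Comput., **49**(2020), 1128-1172.

[19] *D. S. Johnson, C. H. Papadimitriou and M. Yannakakis*, How easy is local search?, J. Comput. System Sci., **37**(1988), 79-100.

[20] *H. Liu and J. Yang*, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl., **77**(2020), 491-508.

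[21] *W. Maass and G. Turán*, How fast can a threshold gate learn?, in: Computational Learning Theory and Natural Learning Systems, vol. 1. MIT Press, 1994.

[22] *C. H. Papadimitriou*, On the complexity of the parity argument and other inefficient proofs of existence, J. Comput. System Sci., **48**(1994), 498-532.

[23] *M. Wang, H. Liu and J. Yang*, A reconsideration of quasimonotone variational inequality problems, arXiv:2506.09389.

[24] *Y. Yu, K. Chen and L.-J. Zhu*, An approximation scheme for solving quasi-variational inclusions and quasimonotone variational inequalities.
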